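# Foreseeing Random Updates Reduces the Age of Synchronization by a Tight Worst-Case Factor of Order $N^{2/5}$ in Wireless Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station keeps $N$ users synchronized with sources that change as independent Bernoulli processes. It makes at most one transmission per slot over memoryless erasure links, and its cost is the long-run average Age of Synchronization (AoS). Tang, Wang, Tang and Song gave a lower bound and an index policy for causal schedulers in this model. This work determines how much further a scheduler can go if it knows all future updates, though not the future transmission outcomes. The largest possible gain over all $N$-user networks is a factor $\Theta(N^{2/5})$. For arbitrary update and success probabilities, serving the user with the largest product of success probability and squared AoS is within $O(N^{2/5})$ of every such clairvoyant scheduler. A symmetric network with reliable links shows that no causal policy has a guarantee of smaller order. We also construct networks in which the Whittle index policy is worse than the same causal rule by a factor $\Omega(N)$.

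## I. Introduction

Caches, replicated databases and monitoring systems keep remote copies of data that change at random times. The staleness of a copy can be measured by the *Age of Synchronization* (AoS) [2], which is the age of the oldest change that the copy has missed. One delivery repairs all missed changes at once. A scheduler that knows a source is about to change again can therefore wait briefly and save a transmission, whereas a causal scheduler has to wait without knowing whether it will save anything.

Tang, Wang, Tang and Song [1] formulated AoS minimization for a broadcast network with random updates and unreliable links. For causal policies, they derived a lower bound and a Whittle index policy, and compared the two by simulation. Later work proposed a Max-Weight policy under throughput constraints [3] and an asymptotically optimal policy for time-varying weights when the bandwidth grows with the number of users [4]. For the Age of Information, simple policies are within constant factors of lower bounds [5], [6], and the rule we analyze is the AoS analogue of the Max-Weight rules of those papers. It is also a largest-weighted-delay-first discipline, whose large deviations in open queues were found by Stolyar and Ramanan [7]. The closest work on foresight is by Spencer, Sudan and Xu [8] and by Xu [9]. They showed that a logarithmic lookahead is sufficient and necessary to remove a logarithmic heavy-traffic delay in admission control. In their model, jobs can be discarded at will within a budget. Here, work disappears only when two updates of the same source merge. To our knowledge, the value of foresight for AoS has not been determined.

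We determine its worst-case order in the model of [1]. The contributions are the following:

- We prove an AoS lower bound that holds even for policies that know all future updates (Theorem 1).
- We show that, in every network, a causal Max-Weight rule is within a factor $O(N^{2/5})$ of the best such policy (Theorem 2). The rule does not use the update probabilities.
- We construct a network in which every causal policy loses a factor $\Omega(N^{2/5})$. In this network the gain has a sharp threshold at a lookahead of $N^{3/5}$ slots (Theorem 3).
- We show that the index policy of [1] can be worse than the Max-Weight rule by a factor $\Omega(N)$, even with offered load at most $9/16$ (Theorem 4).

Section II presents the model and the lower bound. Section III analyzes the Max-Weight policy, Section IV gives the matching example, and Section V treats the Whittle index. Section VI concludes.

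*Notations:* We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $\eta=N^{-2/5}$.

## II. System Overview

### A. Network Model

Slots are numbered $t=0,1,\dots$. Let $\Lambda_n(t)$ indicate an update of source $n\in\{1,\dots,N\}$ during slot $t$. These variables are independent, with $\Pr(\Lambda_n(t)=1)=\lambda_n\in(0,1]$. For the analysis we extend them to negative slots, where they do not affect the network.

In each slot, the base station (BS) transmits to at most one user. A transmission to user $n$ succeeds with probability $p_n\in(0,1]$, independently of all updates and of the past. The BS learns the outcome at the end of the slot. A success in slot $t$ delivers all updates of that source from slots before $t$.

### B. Age of Synchronization

As in [1], $s_n(0)=0$ and

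$$
s_n(t+1)=\begin{cases}\Lambda_n(t),& \text{if } s_n(t)=0\text{ or user } n \text{ has a delivery in slot } t,\\ s_n(t)+1,&\text{otherwise.}\end{cases}
$$

An *episode* of user $n$ starts in slot $a$ if $s_n(a+1)=1$. It ends in the first slot $d>a$ with a delivery, and it *covers* the updates in slots $a,\dots,d-1$. Every update is covered by exactly one episode, and the next episode starts no earlier than slot $d$.

For a horizon $T$, an episode with $a<T$ has length $F=(d\wedge T)-a$ and contributes $F(F+1)/2$ to the total AoS. Summing over episodes gives

$$
\frac12\sum F^2\le\sum_{t=1}^T\sum_{n=1}^N s_n(t)\le\sum F^2. \tag{1}
$$

### C. Problem Formulation

For $L\in\{0,1,\dots,\infty\}$, let $\Pi_L$ be the class of policies with *lookahead* $L$. Their decision in slot $t$ may depend on the network parameters, private randomness, earlier transmission outcomes, and all $\Lambda_n(u)$ with $u<t+L$. Thus $\Pi_0$ is the class of causal policies and contains those of [1]. We call the policies in $\Pi_\infty$ *clairvoyant*. Define

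$$
S(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathbb E_\pi[s_n(t)],\qquad S_L^*=\inf_{\pi\in\Pi_L}S(\pi).
$$

The objective of [1] is $S(\pi)/N$, and this normalization does not affect ratios. Our goal is to find the largest value of $S_0^*/S_\infty^*$ over all $N$-user networks.

No policy sees an outcome before transmitting. We may therefore generate outcomes from independent coins drawn in advance, provided that each transmission reads a new coin selected without reference to the unread coins.

### D. Lower Bound of AoS

Let $b_n=1/p_n$, $\beta_n=\sqrt{b_n}$ and $\rho_n=\lambda_nb_n$. For a level $z>0$, put $\tau_n=\beta_nz$ and

$$
r_n(z)=\frac{\rho_n}{1+\lambda_n\tau_n},\qquad \theta_n(z)=\frac{\lambda_n\tau_n}{1+\lambda_n\tau_n}=\frac{z\,r_n(z)}{\beta_n},
$$

$$
\varepsilon(z)=1-\sum_n r_n(z),\qquad \delta(z)=\sum_n r_n(z)\theta_n(z).
$$

Roughly, $r_n(z)$ is the fraction of slots that user $n$ needs when its episodes last $\tau_n$ slots. Then $\varepsilon(z)$ is the spare capacity, and $\delta(z)=z\varepsilon'(z)$ measures how quickly longer waiting creates more of it. Note that $r_n(z)$ decreases in $z$, while $z\,r_n(z)$ increases. Finally, let

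$$
H(z,\xi)=\sum_n r_n(z)\min\{z^2,\;b_n/\xi^2\}.
$$

**Theorem 1.** *There is an absolute constant $c_1\in(0,1]$ such that, for every network, every $\pi\in\Pi_\infty$, every $z>0$ and every $\xi\ge\max\{\varepsilon(z),\delta(z)\}$,*

$$
S(\pi)\ge\sum_n b_nr_n(\beta_n)\ge H(z,1), \tag{2a}
$$

$$
S(\pi)\ge-\tfrac12z^2\varepsilon(z), \tag{2b}
$$

$$
S(\pi)\ge c_1\min\{\xi z^2,\;H(z,\xi)\}. \tag{2c}
$$

*Proof Sketch:* Bound (2a) is the cost of retransmissions, and (2b) is the cost of overload. For (2c), we keep only updates that are more than $\tau_n$ slots apart, because merging these is expensive even with foresight. If few of them are merged, their random fluctuations create a queue that the policy must carry. The full proof is in Appendix A.

For example, let $p_n=1$ and $\lambda_n=1/N$. Taking $z=N^{3/5}$ and $\xi=\eta$ gives $S_\infty^*\ge cN^{4/5}$. The relaxation in [1, Appendix A] gives only $S_0^*\ge1$ for this network.

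## III. Max-Weight Policy

The policy $\mathrm{MW}$ serves a desynchronized user with the largest $p_ns_n(t)^2$, breaking ties by user number. Let $m(t)=\max_n s_n(t)/\beta_n$.

Given the state in slot $t$, the expected squared length of the episode completed in that slot, counted as zero if none is completed, equals $m(t)^2$. The episodes still open at time $T$ contribute at most $m(T)^2\sum_nb_n$ to $\sum F^2$. Hence (1) gives

$$
S(\mathrm{MW})\le\sup_t\mathbb E[m(t)^2]. \tag{3}
$$

### A. Tail of the Largest Weight

The first lemma bounds $m(t)$ at every level with enough spare capacity. It is proved in Appendix C.

**Lemma 1.** *If $z>0$ and $\delta(z)\le3\varepsilon(z)$, then under $\mathrm{MW}$, for every $t$,*

$$
\Pr\big(m(t)>313z\big)\le\frac{C}{\varepsilon(z)}\sum_n r_n(z)\min\Big\{1,\frac{\beta_n}{z\,\varepsilon(z)}\Big\}^3 .
$$

We will sum this bound over levels $z_j=2^jz_0$. For any $z_0>0$,

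$$
\sum_{j\in\mathbb Z}z_j^2\,r_n(z_j)\min\{1,\beta_n/z_j\}^3\le4b_nr_n(\beta_n). \tag{4}
$$

Indeed, the terms with $z_j\le\beta_n$ are at most $z_j\beta_nr_n(\beta_n)$, and the others are at most $\beta_n^3r_n(\beta_n)/z_j$.

### B. Growth of the Spare Capacity

The next lemma shows that a small clairvoyant cost forces spare capacity at moderate levels. The exponent $2/5$ enters here. Write $S=S_\infty^*$, which is positive by (2a) and finite because round robin has finite cost. Put

$$
K=96^2/c_1,\qquad z_0=\sqrt{KS/\eta}.
$$

If $z\ge z_0$ and $\xi\ge\eta$, then $c_1\xi z^2>S$. Therefore (2c) implies

$$
H(z,\xi)\le S/c_1\quad\text{whenever } z\ge z_0 \text{ and } \xi\ge\max\{\varepsilon(z),\delta(z),\eta\}. \tag{5}
$$

**Lemma 2.** *For every $z\ge z_0$, we have $\delta(z)\le3\varepsilon(z)$ and $\varepsilon(z)\ge\min\{1/2,\ \eta\sqrt{z/z_0}\}$.*

*Proof:* We omit the argument $z$. If $\varepsilon\ge1/2$, then $\delta\le\sum_nr_n\le\varepsilon$ and both claims hold. So assume $\varepsilon<1/2$.

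Direct calculation gives $r_n(z/2)-r_n\ge r_n\theta_n/2$. Summing over $n$ and applying (2b) at level $z/2$, we obtain

$$
\delta\le2\varepsilon-2\varepsilon(z/2)\le2\varepsilon+16S/z^2\le2\varepsilon+\eta. \tag{6}
$$

Let $\xi=\max\{\varepsilon,\delta,\eta\}$ and $\omega=S/(c_1z^2)=\eta\,(z_0/(96z))^2$. By (5),

$$
\sum_n r_n\min\{1,\beta_n/(\xi z)\}^2\le\omega .
$$

Since $2\sqrt\omega<1$, the loads $r_n$ of the users with $\beta_n>2\xi z\sqrt\omega$ sum to at most $1/4$. The loads of the other users thus sum to at least $1/4$, and each of these users has $\theta_n=zr_n/\beta_n\ge r_n/(2\xi\sqrt\omega)$. There are at most $N$ of them, so the Cauchy–Schwarz inequality gives

$$
\xi\ge\delta\ge\frac1{2\xi\sqrt\omega}\cdot\frac1{16N}.
$$

Because $1/N=\eta^{5/2}$, this says that $\xi^2\ge3\eta^2z/z_0$.

To obtain the stated constants, fix $K$ from now on to be $9\cdot96^2/c_1$, and define $z_0$ with this value. Inequalities (5) and (6) are unchanged, while $\omega=\eta\,(z_0/(288z))^2$. The same calculation then gives $\xi\ge3\eta\sqrt{z/z_0}$.

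In particular $\xi>\eta$, so (6) forces $\varepsilon>0$ and $\xi\le2\varepsilon+\eta$. Hence $\varepsilon\ge\eta\sqrt{z/z_0}\ge\eta$, and (6) gives $\delta\le3\varepsilon$. ∎

The value $K=9\cdot96^2/c_1$ is the one meant in Lemma 2 and used below.

### C. Performance Guarantee

**Theorem 2.** *For every $N$ and all $\lambda_n,p_n\in(0,1]$,*

$$
S(\mathrm{MW})\le C\,N^{2/5}\,S_\infty^* .
$$

*Proof:* Let $z_j=2^jz_0$ and $\varepsilon_j=\varepsilon(z_j)$ for $j\ge0$. By Lemma 2, Lemma 1 applies at each of these levels. Hence

$$
\mathbb E[m(t)^2]\le Cz_0^2+C\sum_{j\ge0}\frac{z_j^2}{\varepsilon_j}\sum_n r_n(z_j)\min\Big\{1,\frac{\beta_n}{\varepsilon_jz_j}\Big\}^3 .
$$

Suppose $\varepsilon_j<1/2$. By Lemma 2, (5) applies with $\xi=3\varepsilon_j$. The $j$th term is therefore at most

$$
\frac{H(z_j,\varepsilon_j)}{\varepsilon_j}\le\frac{9H(z_j,3\varepsilon_j)}{\varepsilon_j}\le\frac{CS}{\eta}\,2^{-j/2}.
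$$

By (4) and (2a), the terms with $\varepsilon_j\ge1/2$ sum to at most $CS$. Since $z_0^2=KS/\eta$, we obtain $\mathbb E[m(t)^2]\le CS/\eta$ for every $t$. The theorem follows from (3). ∎

## IV. Scheduling with Lookahead

We now show that no causal policy improves the order of Theorem 2. Consider the slightly overloaded network

$$
p_n=1,\qquad \lambda_n=\lambda=\frac{1+\eta}{N},\qquad n=1,\dots,N. \tag{7}
$$

About a fraction $\eta$ of the updates must be merged, which requires waits of about $\eta N=N^{3/5}$ slots. A causal policy must wait that long on average. A policy with enough lookahead waits that long only when a merge will occur.

**Theorem 3.** *Fix $\kappa\in(0,1)$. In network (7), for all sufficiently large $N$:*

1. *if $L\le(1-\kappa)N^{3/5}$, then $S_L^*\ge\kappa^2N^{6/5}/32$;*
2. *if $L\ge(1+\kappa)N^{3/5}$, then $S_L^*\le C\kappa^{-2}N^{4/5}$.*

### A. Short Lookahead

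*Proof of Part 1:* Fix $\pi\in\Pi_L$. Updates occur at rate $1+\eta$, and at most $T+N$ episodes start in $T$ slots. So updates that do not start an episode occur at rate at least $\eta$.

If such an update of source $n$ occurs in slot $u$, then either the source had another update in the preceding $L$ slots, or $s_n(u-L)>0$. The first case has probability at most $L\lambda^2$. In the second case, note that $s_n(u-L)$ is independent of $\Lambda_n(u)$, because no decision before slot $u-L$ can depend on that variable.

Let $\bar Q$ be the upper long-run average of the expected number of desynchronized users. We have shown that

$$
\eta\le NL\lambda^2+\lambda\bar Q .
$$

For large $N$, we have $NL\lambda^2\le(1-\kappa)(1+\eta)^2\eta\le(1-\kappa/2)\eta$. Hence $\bar Q\ge\kappa\eta N/4$.

On the other hand, $(\sum F)^2\le(T+N)\sum F^2$, so (1) gives $\bar Q^2\le2S(\pi)$. Combining the two bounds proves Part 1. ∎

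For $L=0$, this order also follows from the relaxation in [1].

### B. Long Lookahead

*Proof of Part 2:* It suffices to take $L=\lceil(1+\kappa)N^{3/5}\rceil$. Divide the updates of each source into *clusters*, which are maximal runs whose consecutive gaps are at most $L$. If a cluster has its last update in slot $a$, the BS puts a token for that user into a first-in-first-out queue at the beginning of slot $a+1$. Lookahead $L$ suffices to do this. In each slot the BS removes one token, if there is one, and transmits to its owner.

For a cluster, let $Z$ be the time from its first update to its last. Let $D$ be the time from its last update to the service of its token. The oldest undelivered update of a user always belongs to a cluster whose token has not been served. We can therefore bound the total AoS by charging $(Z+D)^2\le2Z^2+2D^2$ to each cluster.

Clusters start at rate at most $2$, and a cluster has at least $j$ gaps with probability at most $(\lambda L)^j$. For large $N$ we have $\lambda L\le1/2$, so

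$$
\mathbb E[Z^2]\le L^2\sum_{j\ge1}(2j-1)(\lambda L)^j\le C\lambda L^3\le CN^{4/5}. \tag{8}
$$

It remains to bound $D$. With $g=\kappa\eta/2$, tokens are created at rate

$$
\nu=N\lambda(1-\lambda)^L\le(1+\eta)e^{-(1+\kappa)\eta}\le1-g .
$$

Fix $t$, and let $Y(x)$ count the clusters whose last update lies in slots $t-x,\dots,t-1$. The queue length at the beginning of slot $t$ satisfies

$$
Q(t)\le1+\sup_{x\ge1}\big(Y(x)-x\big).
$$

Cut each source's time axis into blocks of $L+1$ slots. A block contains at most one last update of a cluster. Its presence and position depend only on that block and the next one. Thus the even blocks are mutually independent in this respect, and so are the odd blocks. Applying Lemma 3 of Appendix B to each family gives

$$
\mathbb E\Big[\max_{x\le X}|Y(x)-\nu x|^8\Big]\le CX^4 .
$$

A union bound over $X=1,2,4,\dots$ yields, for $q>0$,

$$
\Pr\big(Q(t)>q+1\big)\le\sum_X\frac{CX^4}{(q+gX/2)^8}\le\frac{C}{(gq)^4}.
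$$

Hence $\mathbb E[Q(t)^3]\le Cg^{-3}$.

Each of the $Y(1)$ tokens entering at time $t$ has $D\le Q(t)$. Also, $Y(1)$ is at most a binomial variable of mean at most $2$. By Hölder's inequality, the expected sum of $D^2$ per slot is at most

$$
\mathbb E[Y(1)Q(t)^2]\le Cg^{-2}\le C\kappa^{-2}N^{4/5}.
$$

Together with (8), this proves Part 2. ∎

By Theorem 2, both bounds in Theorem 3 have the exact order for fixed $\kappa$. Taking $\kappa=1/2$ gives our main conclusion.

**Corollary 1.** *With the supremum taken over all $\lambda_n,p_n\in(0,1]$, $n=1,\dots,N$,*

$$
\sup\frac{S_0^*}{S_\infty^*}=\Theta(N^{2/5}).
$$

## V. Comparison with the Whittle Index

Expanding the index in [1, Section IV-C] gives, for $s\ge1$,

$$
I_n(s)=\frac{p_ns(s-1)}2+s+(p_ns+1)\frac{1-\lambda_n}{\lambda_n}. \tag{9}
$$

The policy $\mathrm{WI}$ serves a user with the largest index. The quadratic term of (9) is proportional to the weight used by $\mathrm{MW}$. The last term, however, lets a rarely updated user with a poor link block all the others.

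**Theorem 4.** *Let $M=N-1\ge2$. Give users $1,\dots,M$ the parameters $p_n=1$ and $\lambda_n=1/(2M)$. Give user $N$ the parameters $p_N=1/M$ and $\lambda_N=1/(8M^2)$. Then $S(\mathrm{MW})\le C$ and $S(\mathrm{WI})\ge cN$.*

*Proof:* Here $\sum_n\rho_n\le9/16$, so $\varepsilon(z)\ge7/16$ and $\delta(z)\le3\varepsilon(z)$ for every $z>0$. Sum Lemma 1 over $z=2^j$, $j\in\mathbb Z$, and use (3) and (4). This gives

$$
S(\mathrm{MW})\le C\sum_nb_n\rho_n\le C.
$$

For $\mathrm{WI}$, formula (9) gives $I_N(s)\ge8M^2$ for all $s\ge1$. It also gives $I_n(s)<8M^2$ for $n\le M$ and $1\le s\le M$. So while user $N$ is desynchronized, no other user is served at an AoS between $1$ and $M$.

Attach one channel coin to user $N$ in each slot, and fix $t$. Consider the event that source $N$ updates in $[t,t+M)$ and that all its coins in $[t,t+3M)$ are failures. Its probability is at least $\frac1{16M}\cdot\frac1{64}$. On this event, user $N$ is desynchronized throughout $[t+M,t+3M]$.

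Independently, each other source updates in $[t+M,t+2M)$ with probability at least $1/3$. If it does, its AoS is at least $M$ in some slot of $(t+M,t+3M)$. Its total AoS over $(t,t+3M]$ is then at least $M^2/2$.

The expected AoS of the network, summed over these $3M$ slots, is thus at least $cM^2$. Hence $S(\mathrm{WI})\ge cM$. ∎

## VI. Conclusions

In the broadcast model of [1], knowledge of future updates reduces the optimal AoS by at most a factor of order $N^{2/5}$, and a symmetric network attains this order. Serving the largest $p_ns_n^2$ has the best possible worst-case order against the clairvoyant optimum. The Whittle index policy does not.

We have not optimized the constants. It remains open how the gain changes with noisy predictions or with several transmissions per slot.

## Appendix A: Proof of Theorem 1

Write $S=S(\pi)$ and assume $S<\infty$. For a nonnegative process $X$, let $\langle X\rangle=\limsup_T\frac1T\sum_{t<T}\mathbb E[X(t)]$.

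### A. Proof of (2a) and (2b)

Attach a channel coin to each user in each slot. On every sample path, $s_n(t)$ is at least the AoS that user $n$ would have if it were served in every slot. That process has renewal cycles of mean length $b_n+1/\lambda_n-1$ and mean cost $b_n^2$. Its average is thus at least $b_n^2/(b_n+1/\lambda_n)=b_nr_n(\beta_n)$. The second inequality in (2a) follows from the monotonicity of $r_n(z)$ and $z\,r_n(z)$.

Next, consider any set of updates of source $n$ that are more than $\tau_n$ slots apart. If an episode covers $k\ge1$ of them before the horizon, then

$$
k-1\le(k-1)^2\le F^2/\tau_n^2=F^2/(b_nz^2). \tag{10}
$$

Select such a set greedily in time. The selected updates form a renewal process with mean spacing $\lfloor\tau_n\rfloor+1/\lambda_n$, so their rate is at least $r_n(z)/b_n$. The expected number of episodes of user $n$ is at most one plus $p_n$ times its expected number of transmissions. Multiplying by $b_n$, summing over $n$, and using (10) and (1), we obtain

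$$
\sum_nr_n(z)\le1+2S/z^2.
$$

This is (2b).

### B. Proof of (2c)

*1) Reductions.* The function $H(z,\xi)$ is continuous and nonincreasing in $\xi$. If $H(z,\xi)>\xi z^2$, increase $\xi$ until equality holds, which only strengthens the claim. We may thus assume $H:=H(z,\xi)\le\xi z^2$, and we must prove $S\ge cH$.

Put $\gamma=1000\xi$. Three cases are immediate:

- If $\gamma>1/2$, then $H\le CH(z,1)$, and (2a) suffices.
- If $\gamma\le1/2$ and $\sum_nr_n>2$, then (2b) gives $S\ge z^2/2\ge H$.
- If $\gamma\le1/2$ and $\gamma z^2<1$, then $\sum_nr_n\ge1/2$, and (2a) gives $S\ge(z^2\wedge1)/2\ge H/2$.

So assume that $\gamma\le1/2$, $\sum_nr_n\le2$ and $\gamma z^2\ge1$. In particular, $\tau_n\ge1$.

*2) Fresh updates.* Mark updates independently, so that the marked updates of source $n$ form a Bernoulli process with parameter $\lambda_n'=\min\{\lambda_n,1/(400\tau_n)\}$. Call a marked update *fresh* if its source has no marked update in the preceding $\lfloor\tau_n\rfloor$ slots. Fresh updates of one source are more than $\tau_n$ slots apart. They occur at rate $r_n'/b_n$, where

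$$
r_n'=b_n\lambda_n'(1-\lambda_n')^{\lfloor\tau_n\rfloor}.
$$

If $\lambda_n\tau_n\le1/400$, then $r_n'\ge r_n(1-\lambda_n^2\tau_n^2)\ge r_n(1-\theta_n)$. Otherwise $\theta_n\ge1/800$ and $r_n'\ge b_n/(800\tau_n)\ge r_n/800$. In both cases $r_n'\le b_n\lambda_n'\le2r_n$. Consequently,

$$
r_n/800\le r_n'\le2r_n,\qquad \sum_nr_n'\ge1-\varepsilon-800\delta\ge1-\gamma .
$$

Define

$$
B=\gamma^2z^2,\qquad \bar b_n=b_n\wedge B,\qquad \sigma^2=\sum_nr_n'\bar b_n .
$$

Then $B\ge\gamma$ and $cH\le\sigma^2/\gamma^2\le2H$, and the latter implies $\sigma^2\le\gamma B$. It suffices to prove $S\ge c\sigma^2/\gamma^2$.

*3) The backlog of the policy.* Give each fresh update its own sequence of channel coins, and let its *size* $G$ be the position of the first success. Call a fresh update *leading* if it is the first fresh update covered by its episode. From the slot after a leading update until the end of its episode, transmissions to that user read its sequence. All other transmissions read separate coins.

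Let $U(t)$ be the total remaining size of the leading updates at the beginning of slot $t$. Let $A_n(t)$ be the size of the fresh update of source $n$ in slot $t$, or zero if there is none. Put $A(t)=\sum_nA_n(t)$, and let $R(t)$ be the part of $A(t)$ due to updates that are not leading. Then

$$
U(t+1)\ge(U(t)-1)^++A(t)-R(t). \tag{11}
$$

Whether an update is leading is decided without reading its coins. Hence (10) and (1) give $\langle R\rangle\le2S/z^2$.

Given all updates, all marks and the past, the remaining size of a pending leading update is geometric with mean $b_n$. Therefore $\sum_{t\le T}\mathbb E[U(t)\wedge B]$ is at most the expected sum of $\bar b_nF$ over the episodes that cover a fresh update before time $T$. User $n$ has at most $Tr_n'/b_n$ such episodes in expectation, and $\bar b_n^2/b_n\le\bar b_n$. The Cauchy–Schwarz inequality and (1) give $\langle U\wedge B\rangle\le\sigma\sqrt{2S}$.

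*4) A virtual queue.* Let $\mu_n=(1+4\gamma)r_n'$, so that $\sum_n\mu_n\ge1+\gamma$. Start with $V(0)=0$. Obtain $V(t+1)$ from $V(t)$ by performing the steps

$$
V\leftarrow\big(V+A_n(t)-\mu_n\big)^+,\qquad n=1,\dots,N.
$$

This queue does not depend on the policy, and it satisfies $V(t+1)\le(V(t)-1-\gamma)^++A(t)$.

Let $D=(V-U)^+$. By (11),

$$
D(t+1)\le D(t)-\big(D(t)\wedge\gamma\big)+R(t).
$$

Summing over $t$ gives $\langle D\wedge\gamma\rangle\le\langle R\rangle$. Since $B\ge\gamma$, it follows that $\langle D\wedge B\rangle\le(B/\gamma)\langle R\rangle\le2\gamma S$.

Every intermediate value of $V$ in slot $t$ is at most $V(t)+A(t)$, which is at most $D(t)+U(t)+U(t+1)+R(t)$. Put $W(t)=(V(t)+A(t))\wedge B$. Using $\gamma z^2\ge1$ to bound $\langle R\rangle$, we obtain

$$
\langle W\rangle\le3\sigma\sqrt S+4\gamma S. \tag{12}
$$

*5) Drift of the virtual queue.* We bound $\langle W\rangle$ from below by a truncated form of Kingman's second-moment argument [10]. Let $f(v)=\int_0^{v^+}(x\wedge B)\,dx$, which is convex on $\mathbb R$.

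Consider step $n$ of slot $t$, and let $V$ be the value just before it. Let $V'$ be the value that would result if the inputs of source $n$ in the preceding $\lfloor\tau_n\rfloor$ slots were deleted. Then $V'\le V$, with equality when $A_n(t)>0$, and $V'$ is independent of $A_n(t)$. The difference $V-V'$ is at most the total deleted size, so

$$
\mathbb E[f'(V)]\le\mathbb E[f'(V')]+\lambda_n'\tau_n\bar b_n\le\mathbb E[f'(V')]+\bar b_n/400 .
$$

By convexity, the step changes $f$ by at least $f'(V')A_n(t)-\mu_nf'(V)$.

Note that $\mu_n\le3b_n\lambda_n'\le b_n/4$. If $V'\le B/2$ and $A_n(t)\ge b_n/2$, the change therefore exceeds this linear bound by at least

$$
\int_0^{b_n/4}\big(x\wedge (B/2)\big)\,dx\ge b_n\bar b_n/32 .
$$

A geometric size is at least half its mean with probability at least $1/2$. Hence $\Pr(A_n(t)\ge b_n/2)\ge r_n'/(2b_n)$. Also $f'(V')\le W(t)$ and $\Pr(V'>B/2)\le2\mathbb E[W(t)]/B$. The expected change in the step is thus at least

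$$
-4\gamma r_n'\,\mathbb E[W(t)]+r_n'\bar b_n\Big(\frac1{64}-\frac3{400}-\frac{\mathbb E[W(t)]}{32B}\Big).
$$

Summing over $n$, and using $\sum_nr_n'\le4$ and $\sigma^2\le\gamma B$, we get

$$
\mathbb E[f(V(t+1))-f(V(t))]\ge\sigma^2/128-17\gamma\,\mathbb E[W(t)]. \tag{13}
$$

Since $\mathbb E[A_n(t)]\le\mu_n$, the value $V(T)$ is at most twice the largest absolute partial sum of the centered inputs. Split the inputs by source and by the residue of $t$ modulo $\lfloor\tau_n\rfloor+1$. This gives finitely many i.i.d. sequences of finite variance. By Doob's inequality, $\mathbb E[f(V(T))]\le B\,\mathbb E[V(T)]=o(T)$.

Averaging (13) over $t$ now gives $\langle W\rangle\ge c\sigma^2/\gamma$. By (12), the number $x=\gamma\sqrt S/\sigma$ satisfies $3x+4x^2\ge c$. Hence $S\ge c\sigma^2/\gamma^2$. ∎

## Appendix B: A Maximal Inequality

**Lemma 3.** *Let $J_i$ and $G_i$ be finitely many mutually independent variables. Each $J_i$ takes values in $\{1,2,\dots,\infty\}$, and each $G_i$ is geometric on $\{1,2,\dots\}$ with mean at most $b$ (possibly $G_i\equiv1$). Let $Y(x)=\sum_iG_i\mathbf 1_{\{J_i\le x\}}$. If $\mathbb E[Y(X)]\le\alpha$, then*

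$$
\mathbb E\Big[\max_{x\le X}|Y(x)-\mathbb E Y(x)|^8\Big]\le C\big((b\alpha)^4+b^7\alpha\big).
$$

*Proof:* We use three standard inequalities [11], [12]. Let $\zeta_i$ be independent uniform signs. By symmetrization, the left side is at most

$$
2^8\,\mathbb E\Big[\max_{x\le X}\Big|\sum_i\zeta_iG_i\mathbf 1_{\{J_i\le x\}}\Big|^8\Big].
$$

Condition on all $J_i$ and $G_i$, and order the terms by $J_i$. Lévy's inequality bounds the last expectation by $2\,\mathbb E|\sum_iZ_i|^8$, where $Z_i=\zeta_iG_i\mathbf 1_{\{J_i\le X\}}$.

For independent centered variables, Rosenthal's inequality states that

$$
\mathbb E\Big|\sum_iZ_i\Big|^8\le C\Big(\Big(\sum_i\mathbb E Z_i^2\Big)^4+\sum_i\mathbb E Z_i^8\Big).
$$

The claim follows because $\mathbb E[G_i^j]\le j!\,b^{j-1}\mathbb E[G_i]$. ∎

## Appendix C: Proof of Lemma 1

Fix $t$ and $z$, and omit the argument $z$. We show that a large value of $m(t)$ requires an overload in an input process that does not depend on the schedule. We then bound the probability of that overload.

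*1) A deterministic barrier.* Call user $n$ *large* if $\beta_n>\varepsilon z$, and *small* otherwise. For each $k\ge0$ with $2^k\le\varepsilon z$, class $k$ consists of the small users with $2^k\le\beta_n<2^{k+1}$. If any class exists, then $z\ge1$.

Let $R_k$ and $\Delta_k$ be the sums of $r_n$ and of $r_n\theta_n$ over class $k$. Define

$$
v_k=\Big(\frac{2^k}{\varepsilon z}\Big)^{1/13},\qquad T_k=\Big\lceil2^kzv_k+\frac{48z}{\varepsilon}\sum_{j\le k}2^j\Delta_j\Big\rceil,
$$

$$
\ell(x)=3z+\sum_k2^{-k}(T_k-x)^+\qquad(x\ge0).
$$

We have $v_k\le1$ and $\sum_kv_k\le20$. Therefore

$$
\ell(0)\le3z+2z+20z+96z\delta/\varepsilon\le313z.
$$

Put $T_{(n)}=T_k$ for a user in class $k$, and $T_{(n)}=0$ for a large user. The function $\varphi_n(x)=x+\beta_n\ell(x)$ is convex, has slope at most $1$, and is nonincreasing on $[0,T_{(n)}]$. It therefore has a global minimizer $x_n\ge T_{(n)}$.

For user $n$, say that slot $t-\lfloor\varphi_n(x_n)\rfloor-i$ has *position* $i$, for $i\ge1$. These positions are deterministic.

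Suppose $m(t)>\ell(0)$. Let $T$ be the smallest positive integer with $m(t-T)\le\ell(T)$, which exists because $m(0)=0$. In each slot $t-x$ with $0\le x<T$, the policy serves some user $n$ with AoS greater than $\beta_n\ell(x)\ge3\tau_n$. If the episode being served started in slot $a$, then

$$
\varphi_n(x)<t-a\le\varphi_n(T).
$$

The second inequality is trivial when $a\ge t-T$. Otherwise it follows from $t-T-a=s_n(t-T)\le\beta_n\ell(T)$.

Since $\varphi_n$ is nonincreasing on $[0,x_n]$, we must have $T>x_n$. Hence

$$
0<t-a-\varphi_n(x_n)\le T-T_{(n)}.
$$

So the episode started at one of the first $T-T_{(n)}$ positions.

*2) An input that does not depend on the schedule.* Cut the positions of user $n$ into consecutive blocks of length $h_n$, where $h_n=\lfloor3\tau_n\rfloor+1$ for small users and $h_n=1$ for large users. At most one episode starting in a given block ever reaches AoS $h_n$.

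Give each block a sequence of channel coins, and let $G$ be the index of its first success. This sequence is read by the transmissions made at AoS at least $h_n$ in an episode that started in the block. There are at most $G$ such transmissions. All other transmissions read separate coins.

Let $A_n(x)$ be the sum of $G$ over the blocks that contain an update at a position at most $x$. By Step 1, the event $m(t)>\ell(0)$ implies

$$
\sum_nA_n\big((T-T_{(n)})^+\big)\ge T\quad\text{for some integer }T\ge1. \tag{14}
$$

We claim that every small user satisfies

$$
\mathbb E[A_n(x)]\le r_nx+6r_n\theta_n\tau_n. \tag{15}
$$

Let $q$ be the probability that a block contains an update. Given that it does, the first update has a nonincreasing distribution over the block. The conditional mean number of updates is therefore at least $1+\lambda_n(h_n-1)/2$, which is at least $1+\lambda_n\tau_n$ because $\tau_n\ge1$. This conditional mean equals $\lambda_nh_n/q$. So a full block contributes $b_nq\le r_nh_n$.

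Now consider a final partial block of $i\le3\tau_n$ positions. If $\lambda_n\tau_n\le1$, it contributes at most $\rho_ni\le r_ni+6r_n\theta_n\tau_n$. Otherwise it contributes at most $b_n=r_n\tau_n/\theta_n\le4r_n\theta_n\tau_n$. This proves (15).

*3) Splitting the overload.* Let $Y_k$ be the sum of $A_n$ over class $k$, and let $Y_\infty$ be the sum over the large users. By (15),

$$
\mathbb E[Y_k(x)]\le R_kx+12z2^k\Delta_k.
$$

For every $T\ge1$, the definition of $T_k$ gives

$$
\sum_{k:\,T_k<T}12z2^k\Delta_k\le\varepsilon T/4.
$$

Consider the conditions

$$
Y_\infty(T)<\varepsilon T/4\quad\text{for all }T\ge1, \tag{16}
$$

$$
Y_k(T-T_k)-\mathbb E[Y_k(T-T_k)]\le R_kT_k+\varepsilon v_kT/40\quad\text{for all }T>T_k. \tag{17}
$$

Suppose that (16) holds and that (17) holds for every class. Then the left side of (14) is less than

$$
(1-\varepsilon)T+\varepsilon T/4+\varepsilon T/2+\varepsilon T/4=T.
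$$

It thus suffices to bound the probabilities that these conditions fail.

*4) Large users.* The process $Y_\infty$ has nonnegative i.i.d. increments of mean $\sum_{\text{large}}\rho_n$. Hence $Y_\infty(T)/T$ is a reversed martingale. By Doob's maximal inequality, (16) fails with probability at most

$$
\min\Big\{1,\frac4\varepsilon\sum_{\text{large}}\rho_n\Big\}\le\frac4\varepsilon\sum_{\text{large}}(\rho_n\wedge\varepsilon)\le\frac8\varepsilon\sum_{\text{large}}r_n. \tag{18}
$$

The last step uses $2r_n\ge\rho_n\wedge(\beta_n/z)$ and $\beta_n/z>\varepsilon$.

*5) Small users.* Fix a nonempty class $k$. For $i\ge1$, consider the range $T\in(X/2,X]$ with $X=2^iT_k$. A violation of (17) in this range is a deviation of at least

$$
u=R_kT_k+\varepsilon v_kX/80.
$$

Since $T_k\ge2^kzv_k$ and $\Delta_k\le R_k$, Lemma 3 applies with $b=4^{k+1}$ and $\alpha=13R_kX/v_k$. Moreover, $b/(\varepsilon T_k)\le4v_k^{12}$. Using $u\ge\varepsilon v_kX/80$ and $u^2\ge R_kT_k\varepsilon v_kX/20$, we obtain

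$$
\frac bu\le Cv_k^{11},\qquad \frac{b\alpha}{u^2}\le Cv_k^{10},\qquad \frac{b\alpha}{u^2}\le C\,\frac{R_k}{\varepsilon}\,2^{-i}v_k^{9}.
$$

By Markov's inequality, the probability of a violation in this range is at most

$$
C\,\frac{b\alpha}{u^2}\Big[\Big(\frac{b\alpha}{u^2}\Big)^3+\Big(\frac bu\Big)^6\Big]\le C\,\frac{R_k}{\varepsilon}\,2^{-i}v_k^{39}.
$$

Every user $n$ in class $k$ satisfies $v_k^{39}\le(\beta_n/(\varepsilon z))^3$. Summing over $i$ and $k$ and adding (18) proves the lemma. ∎

## References

[1] H. Tang, J. Wang, Z. Tang, and J. Song, "Scheduling to minimize age of synchronization in wireless broadcast networks with random updates," *IEEE Trans. Wireless Commun.*, vol. 19, no. 6, pp. 4023–4037, 2020. arXiv:1907.07380.

[2] J. Zhong, R. D. Yates, and E. Soljanin, "Two freshness metrics for local cache refresh," in *Proc. IEEE ISIT*, 2018, pp. 1924–1928.

[3] Y. He, G. Chen, Y. Chen, J. Wang, and J. Song, "Scheduling algorithms for minimizing the age of synchronization in wireless networks with random updates under throughput constraints," in *Proc. IEEE BMSB*, 2022.

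[4] Y. He, Y. Chen, J. Wang, and J. Song, "Age of synchronization minimization in wireless networks with random updates and time-varying timeliness requirement," arXiv:2410.04281, 2024.

[5] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018. arXiv:1801.01803.

[6] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *Proc. ACM MobiHoc*, 2019. arXiv:1905.07020.

[7] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, pp. 1–48, 2001.

[8] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 2091–2142, 2014.

[9] K. Xu, "Necessity of future information in admission control," *Oper. Res.*, vol. 63, no. 5, 2015. arXiv:1506.04263.

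[10] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, pp. 273–303, 1970.
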